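# An optimal invariance principle for multiscale scanning with nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiscale likelihood ratio scan of a random field on $\{1,\dots,n\}^d$ whose baseline and nuisance parameters are estimated at rate $s_n$. For region sizes between $r_n$ and $m_n=o(s_n)$, König, Munk and Werner coupled this statistic with a Gaussian one, with error $(\log^{13}n/r_n)^{1/8}$ under the usual additive calibration. We obtain the error $\log n/\sqrt{r_n}+\sqrt{m_n}/s_n$ for every system of polynomially many regions. The first term is of optimal order, and the conditions $r_n\gg\log^2n$ and $m_n=o(s_n^2)$ cannot be weakened in general. If the baseline estimator solves the global score equation, centring the Gaussian field removes the upper scale restriction. The results cover vector parameters of interest and the Weibull model. They rest on a sharp Wasserstein bound for maxima of linear forms. We also show that a parametric bootstrap needs no scale restriction at all.

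*AMS classification numbers:* 60F17, 62H10, 60G50, 62F03.

## 1 Introduction

A multiscale scan searches a noisy array for regions, of unknown position and size, on which the data depart from a baseline. Such scans are used in spatial epidemiology (Kulldorff, 1997), change point analysis (Frick et al., 2014) and microscopy (König, Munk and Werner, 2023, henceforth KMW). Their critical values often come from a Gaussian approximation, whose accuracy decides which region sizes may be scanned. This paper determines that accuracy when the baseline has to be estimated.

### 1.1 Setup

We use the model of KMW. The observations

$$Y_i\sim F_{\theta_i,\xi},\qquad i\in I_n^d=\{1,\dots,n\}^d,$$

are independent with densities $f_{\theta_i,\xi}$. The parameter of interest is $\theta_i\in\Theta\subset\mathbb R^{d_1}$, and $\xi\in\Xi\subset\mathbb R^{d_2}$ is a nuisance parameter. A site is anomalous if $\theta_i$ differs from a baseline $\theta_0$. We write $\vartheta=(\theta,\xi)$, and $\hat\vartheta$ for an estimator of $\vartheta_0=(\theta_0,\xi)$.

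### 1.2 Anomaly detection by multiscale scanning

A region $R\subset I_n^d$ is tested with

$$T_R(Y,\vartheta)=\left(2\log\frac{\sup_{\theta'\in\Theta}\prod_{i\in R}f_{\theta',\xi}(Y_i)}{\prod_{i\in R}f_{\theta,\xi}(Y_i)}\right)^{1/2}.$$

Given a system $\mathcal R_n$ of regions, let $\mathcal R=\{R\in\mathcal R_n:r_n\le|R|\le m_n\}$, assumed non-empty. A scale calibration consists of a positive weight $\tilde\omega_n$ and a real penalty $\omega_n$. The scan statistic is

$$\hat T_n=\max_{R\in\mathcal R}\tilde\omega_n(|R|)\big[T_R(Y,\hat\vartheta)-\omega_n(|R|)\big].$$

At threshold $\eta$, a region is reported if $T_R(Y,\hat\vartheta)$ exceeds $c_{|R|}(\eta)=\eta/\tilde\omega_n(|R|)+\omega_n(|R|)$. The threshold is taken to be a quantile of

$$M_n=\max_{R\in\mathcal R}\tilde\omega_n(|R|)\big[|R|^{1/2}\|\bar X_R\|-\omega_n(|R|)\big].$$

Here the $X_i$ are independent standard normal vectors in $\mathbb R^k$, and $\bar X_R$ is their average over $R$. KMW treat $k=1$.

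### 1.3 Known approximations of the null distribution

For intervals in $d=1$ and known parameters, the construction of Komlós, Major and Tusnády (1976) couples the standardised local sums with error $\log n/\sqrt{r_n}$. Frick et al. (2014) use it for likelihood ratio scans. For general systems, König et al. (2020) use the coupling of Chernozhukov et al. (2014) instead. Other approaches change the weighting (Köhne and Mies, 2025) or use Bonferroni bounds (Walther and Perry, 2022).

For estimated parameters, the main theorem of KMW states that

$$|\hat T_n-M_n|=O_P\left(\frac{\log^{\tilde\alpha}n}{r_n}\sqrt{\frac{m_n}{s_n}}+\Big(\frac{\log^\gamma n}{r_n}\Big)^{1/8}\right).\tag{1}$$

It assumes $\|\hat\vartheta-\vartheta_0\|=O_P(1/s_n)$, a smooth calibration with $\tilde\omega_n=O(\log^{\tilde\alpha}n)$, and the scale bounds $r_n\gg\log^\gamma n$ and $m_n=o(s_n)$. The exponent $\gamma$ is at least $13+6\tilde\alpha$.

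The high-dimensional central limit theorem has since been sharpened by Lopes and Masini (2026), and brought to its optimal form in Kolmogorov distance by Chernozhukov et al. (2026) and He and Cheng (2026). Applied to standardised local sums, the optimal bounds require $r_n\gg\log^3n$ even for bounded observations. Below this order the Kolmogorov distance need not tend to zero, see Theorem 4.1(b).

### 1.4 Contribution and outline

We replace (1) by a bound of optimal order. The table compares the results for the usual additive calibration, in which $\tilde\omega_n\equiv1$.

| Result | Parameters | Error due to small scales | Largest scale |
|---|---|---|---|
| König et al. (2020) | known | $(\log^{12}n/r_n)^{1/10}$ | $n^d$ |
| Kolmogorov bounds of 2026, sub-exponential data | known | $(\log^{5}n/r_n)^{1/2}$ | $n^d$ |
| Kolmogorov bounds of 2026, bounded data | known | $(\log^{3}n/r_n)^{1/2}$ | $n^d$ |
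| KMW | estimated | $(\log^{13}n/r_n)^{1/8}$ | $o(s_n)$ |
| Theorem 3.3(a) | estimated | $(\log^{2}n/r_n)^{1/2}$ | $o(s_n^2)$ |
| Theorem 3.3(b) | estimated | $(\log^{2}n/r_n)^{1/2}$ | $n^d$ |

Thus, for the maximum, the rate known for intervals holds for arbitrary polynomial systems in every dimension.

Section 2 describes the centred procedure, and Section 3 contains the assumptions and results. Section 4 gives lower bounds, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Proposed method: centred multiscale scanning

Let $\psi_\vartheta$ be the standardised score for $\theta$, made precise in Assumption 1. Given $\hat\xi$, choose $\hat\theta$ so that

$$\sum_{i\in I_n^d}\psi_{\hat\vartheta}(Y_i)=0.\tag{2}$$

This is the pseudo maximum likelihood estimator of Gong and Samaniego (1981). In the Poisson and homogeneous Gaussian models it is the global mean. We impose the same constraint on the Gaussian field. With $\bar X=\bar X_{I_n^d}$, put

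$$M_n^\circ=\max_{R\in\mathcal R}\tilde\omega_n(|R|)\big[|R|^{1/2}\|\bar X_R-\bar X\|-\omega_n(|R|)\big].$$

Corrections of this kind are classical for processes with estimated parameters (Durbin, 1973). The procedure has three steps.

1. Simulate the $(1-\alpha)$-quantile $q^\circ$ of $M_n^\circ$. This does not involve the data.
2. Estimate $\xi$ and solve (2).
3. Report all $R\in\mathcal R$ with $T_R(Y,\hat\vartheta)>c_{|R|}(q^\circ)$.

## 3 Assumptions and detailed theory

### 3.1 Notation

Put $N=n^d$ and $L=\log n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The Wasserstein distance $\mathcal W_1(Z,Z')$ is the minimum of $\mathbb E|Z-Z'|$ over all couplings. Constants $C$ may change from line to line, and probability spaces are extended when necessary.

### 3.2 Assumptions and examples

**Assumption 1 (Model).** There are $U\subset\Theta\times\Xi$, $k\in\mathbb N$, $K\ge1$, and measurable functions $H\ge0$ and $\psi_\vartheta$, the latter with values in $\mathbb R^k$, such that the following hold for all $\vartheta,\vartheta'\in U$.

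(a) Under $F_\vartheta$, the vector $\psi_\vartheta$ has mean zero and identity covariance, and $\mathbb E_\vartheta\exp(\|\psi_\vartheta\|/K)\le2$.

(b) $\|\psi_\vartheta(y)-\psi_{\vartheta'}(y)\|\le H(y)\|\vartheta-\vartheta'\|$ and $\mathbb E_\vartheta\exp((H/K)^{2/3})\le2$.

(c) Let $\bar\psi_R(\vartheta)=|R|^{-1}\sum_{i\in R}\psi_\vartheta(Y_i)$. There are events $\mathcal E_n$ with $\inf_{\vartheta_0\in U}\mathbb P_{\vartheta_0}(\mathcal E_n)\to1$ on which

$$\Big|T_R(Y,\vartheta)-|R|^{1/2}\|\bar\psi_R(\vartheta)\|\Big|\le K|R|^{1/2}\|\bar\psi_R(\vartheta)\|^2$$

simultaneously for all $R\in\mathcal R$ and $\vartheta\in U$ with $\|\bar\psi_R(\vartheta)\|\le1/K$.

**Example 3.1 (The models of KMW).** Their model assumption implies Assumption 1 on every convex subset of their parameter neighbourhood. Take $\psi_\vartheta(y)=(y-m(\vartheta))/\sqrt{v(\vartheta)}$, with mean $m$ and variance $v$, and $H(y)=C(1+|y|)$. Their tail, variance and gradient bounds give (a) and (b). Their expansion of $T_R^2$ gives (c), since $|a-b|\le|a^2-b^2|/b$ for $a\ge0$ and $b>0$.

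**Example 3.2 (General exponential families).** Suppose that (a) holds, and that for fixed $\xi$ the densities $f_{\theta',\xi}$ are proportional to $e^{\langle\lambda,\psi_\vartheta\rangle}f_\vartheta$. Let $\lambda$ range over a set containing a fixed ball about zero. Then

$$T_R^2=2|R|\sup_\lambda\{\langle\lambda,\bar\psi_R\rangle-\Lambda(\lambda)\},$$

where the cumulant generating function $\Lambda$ is convex and $\Lambda(\lambda)=\|\lambda\|^2/2+O(\|\lambda\|^3)$. For small $\bar\psi_R$, the objective is non-positive on the sphere $\|\lambda\|=3\|\bar\psi_R\|$. The supremum is therefore attained inside it and equals $\|\bar\psi_R\|^2/2+O(\|\bar\psi_R\|^3)$. So (c) holds without an exceptional event.

With $U$ a small ball, this covers two models outside the theorem of KMW.

- For a normal law with $\theta=(\mu,\sigma^2)$, take $k=2$ and $\psi_\vartheta=(u,(u^2-1)/\sqrt2)$, where $u=(y-\mu)/\sigma$. Here $H=C(1+y^2)$.
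- For a Weibull law with scale $\theta$ and unknown shape $\xi\in[0.9\xi_0,1.1\xi_0]$, take $\psi_\vartheta=(y/\theta)^\xi-1$ and $H=C(1+y^{1.2\xi_0})$. KMW give this family as a counterexample to their assumptions.

**Assumption 2 (Polynomial growth).** $\#\mathcal R_n\le Kn^K$.

No assumption on the calibration is needed.

### 3.3 Main result and implications

**Theorem 3.3 (Gaussian approximation).** Grant Assumptions 1 and 2, and let $\beta>0$. There are $C,t_0,n_0>0$, depending only on $\beta,d,d_1,d_2,k,K$, with the following property.

Let $n\ge n_0$ and $\log^2n\le r_n\le m_n\le n^d$. Let the $Y_i$ be i.i.d. with law $F_{\vartheta_0}$, where $\vartheta_0\in U$, and let $\hat\vartheta$ be any random element of $\Theta\times\Xi$. For $0\le t\le t_0$ there are events $\Omega_t$ with

$$\mathbb P(\Omega_t^c)\le\pi_n(t):=\mathbb P\big(\hat\vartheta\notin U\text{ or }\|\hat\vartheta-\vartheta_0\|>t\big)+\mathbb P(\mathcal E_n^c)+n^{-\beta}$$

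such that the following hold, for couplings that do not depend on $t$.

(a) There is a version of $M_n$ with

$$\mathbb E\big[|\hat T_n-M_n|1_{\Omega_t}\big]\le C\max_{R\in\mathcal R}\tilde\omega_n(|R|)\Big(\frac{\log n}{\sqrt{|R|}}+t\sqrt{|R|}\Big).$$

(b) If (2) holds whenever $\hat\vartheta\in U$, there is a version of $M_n^\circ$ with

$$\mathbb E\big[|\hat T_n-M_n^\circ|1_{\Omega_t}\big]\le C\max_{R\in\mathcal R}\tilde\omega_n(|R|)\Big(\frac{\log n}{\sqrt{|R|}}+t\sqrt{\log n}\Big).$$

Suppose now that $\vartheta_0$ is interior to $U$ and

$$\|\hat\vartheta-\vartheta_0\|=O_P(1/s_n),\qquad s_n\to\infty.\tag{3}$$

If $\tilde\omega_n=O(\log^{\tilde\alpha}n)$, the choice $t=B/s_n$ with large $B$ gives

$$|\hat T_n-M_n|=O_P\left(\log^{\tilde\alpha}n\,\Big[\frac{\log n}{\sqrt{r_n}}+\frac{\sqrt{m_n}}{s_n}\Big]\right).\tag{4}$$

Under (2), the same holds for $M_n^\circ$ with $\sqrt{\log n}$ in place of $\sqrt{m_n}$. Both statements are uniform over parameters bounded away from the complement of $U$, provided (3) is.

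Under the scale bounds of KMW, eventually $\sqrt{m_n}/s_n\le r_n^{-1/2}$. The rate in (4) is then $(\log^{2+2\tilde\alpha}n/r_n)^{1/2}$, so (4) implies (1).

**Corollary 3.4 (Level).** In the setting of Theorem 3.3, let $\vartheta_0$ be interior to $U$. Assume (3) and $r_n\gg\log^3n$.

(a) If $m_n\log n=o(s_n^2)$, then $\sup_\eta|\mathbb P(\hat T_n\le\eta)-\mathbb P(M_n\le\eta)|\to0$.

(b) The same holds for $M_n^\circ$ if (2) holds, $s_n\gg\log n$ and $\limsup m_n/n^d<1$.

In both cases, the test based on the Gaussian $(1-\alpha)$-quantile has asymptotic size $\alpha$.

**Remark 3.5.** Part (a) also controls the family-wise error rate in the presence of anomalies, as long as (3) remains true. To see this, replace the anomalous observations by independent draws from $F_{\vartheta_0}$ and keep $\hat\vartheta$. The statistics of anomaly-free regions do not change.

The main ingredient of Theorem 3.3 is the following inequality, in which $N$ is an arbitrary positive integer.

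**Theorem 3.6 (Coupling of maxima).** Let $S_1,\dots,S_N$ be independent vectors in $\mathbb R^k$ with mean zero, identity covariance and $\mathbb E\exp(\|S_i\|/K)\le2$. Let $X_1,\dots,X_N$ be independent standard normal vectors. If

$$F(y)=\max_{1\le j\le p}\Big(b_j+\sum_{i=1}^N\langle a_{ji},y_i\rangle\Big),\qquad b_j\in\mathbb R,\quad\|a_{ji}\|\le\delta,$$

then

$$\mathcal W_1\big(F(S),F(X)\big)\le C(K,k)\,\delta\log(2pN).$$

**Remark 3.7 (Relation to earlier work).** For bounded summands and forms of unit variance, Chernozhukov et al. (2026) and He and Cheng (2026) bound the Kolmogorov distance by $C\delta g\log(ep)$. Here $g$ is the Gaussian width, typically of order $\sqrt{\log n}$ for a scan. Theorem 3.6 involves no width, no variance condition and no loss from truncation.

Our proof uses the logistic smoothing of those papers. It also uses, in variational form, the implicit entropy correction of He and Cheng, together with their observations that the partial derivatives are log-concave and that the corrected thresholds move monotonically. They work near a fixed threshold and are left with a Laplacian term, which they bound through $g$.

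The new step is to integrate over all thresholds. The partial derivatives then form a parametric family of probability densities, and the information identity for this family removes that term. The summands can then be replaced one at a time with no accumulated error.

### 3.4 The bootstrap on all scales

KMW leave open whether a parametric bootstrap version of their method is valid. We show that it is, without scale bounds, if the parameters are re-estimated in each replicate.

Let $\mathcal R=\mathcal R_n$. Let $q_\vartheta(u)$ be the $u$-quantile of $\hat T_n$ for i.i.d. data from $F_\vartheta$, with the estimator computed from those data. The bootstrap threshold is $\hat q=q_{\hat\vartheta}(1-\alpha)$.

**Theorem 3.8.** Grant Assumptions 1 and 2. Let $\vartheta_0$ be interior to $U$, let (2) hold whenever $\hat\vartheta\in U$, and let $\tilde\omega_n=O(\log^{\tilde\alpha}n)$. Suppose that the $T_R$ are finite and that, for $\vartheta,\vartheta'\in U$,

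$$|\log f_\vartheta(y)-\log f_{\vartheta'}(y)|\le H(y)\|\vartheta-\vartheta'\|,\qquad|T_R^2(Y,\vartheta)-T_R^2(Y,\vartheta')|\le\|\vartheta-\vartheta'\|\sum_{i\in R}H(Y_i).\tag{5}$$

Suppose also that, for $t_n=n^{-c}$ with some $c>0$,

$$\sup_{\|\vartheta-\vartheta_0\|\le t_n}\mathbb P_\vartheta(\|\hat\vartheta-\vartheta\|>t_n)\to0.$$

Then, for $\alpha\in(0,1)$ and $\eta_n=t_n^{1/9}$,

$$\limsup_{n\to\infty}\mathbb P_{\vartheta_0}(\hat T_n>\hat q+\eta_n)\le\alpha\le\liminf_{n\to\infty}\mathbb P_{\vartheta_0}(\hat T_n\ge\hat q-\eta_n).$$

The margin $\eta_n$ allows for nearly discrete behaviour on small scales. The conditions on the model and the estimator hold in the Poisson and homogeneous Gaussian models, with sample moments as estimators and any $c<d/2$. One takes $H=C(1+y)$ and $H=C(1+y^2)$, respectively.

## 4 Optimality

In this section $\tilde\omega_n\equiv1$ and $\omega_n\equiv0$.

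**Theorem 4.1.** In (a) and (b), let $f_\theta(y)\propto e^{\theta y}$ on $[-\sqrt3,\sqrt3]$, with $\Theta=\mathbb R$ and known baseline $\hat\theta=\theta_0=0$.

(a) For integers $\log^2n\le r_n\le n^d/2$ there are systems of at most $n$ regions, all of size $r_n$, such that for large $n$ every coupling satisfies

$$\mathbb E\min\{|\hat T_n-M_n|,1\}\ge c\,\frac{\log n}{\sqrt{r_n}}$$

with an absolute constant $c>0$.

(b) If $\log^2n\ll r_n\ll\log^3n$, there are systems of at most $n^2$ regions of size $r_n$ for which $\hat T_n$ exceeds any fixed quantile of $M_n$ with probability tending to one.

(c) In the model $\mathcal N(\theta,1)$, let $\hat\theta$ be the global mean, so that $s_n^2=n^d$. Let $\mathcal R$ consist of one region of size $m_n$. A coupling with $\hat T_n-M_n=o_P(1)$ exists only if $m_n=o(s_n^2)$.

For general systems the coupling threshold is therefore $\log^2n$, while correct levels require the exponent $3$. The systems in (a) and (b) contain many nearly identical regions. Chernozhukov et al. (2026, Theorem 4) use a related mechanism for sums of symmetric vectors.

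## 5 Discussion

Theorems 3.3 and 4.1 settle the small-scale rate of the invariance principle over all polynomial systems. The lower bounds use specially constructed regions, and they do not exclude smaller scales for a particular system such as the cubes. The results are asymptotic, and neither the constants nor the margin $\eta_n$ have been optimised. Error control in the presence of anomalies still requires an estimator that keeps its rate under the alternative.

## A Proofs

### A.1 Preparations

For $z\in\mathbb R^p$ put

$$\operatorname{smax}z=\log\sum_je^{z_j},\qquad V^0(z)=1-\Big(1+\sum_je^{z_j}\Big)^{-1}.$$

Call $V$ *admissible* if $V(z)=\mathbb EV^0(z+G)$ for a centred, possibly degenerate, Gaussian vector $G$. Let $\nu$ be an independent standard logistic variable, and let $\mathbf 1=(1,\dots,1)$. Then

$$V(z-x\mathbf 1)=\mathbb P(Q_z>x),\qquad Q_z=\operatorname{smax}(z+G)+\nu.\tag{6}$$

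**Lemma A.1.** Let $V$ be admissible and $v_j=\partial_jV$. Then $v_j$ is log-concave, $0<v_j\le1$, and the second derivatives of $v_j$ are bounded by a constant multiple of $v_j$. Moreover,

$$\|\nabla\log v_j\|_1\le3,\qquad|h^\top\nabla^2V\,h|\le3\sum_jv_jh_j^2\quad(h\in\mathbb R^p).\tag{7}$$

*Proof.* The function $\log\partial_jV^0=z_j-2\log(1+\sum_le^{z_l})$ is non-positive and concave. Its gradient has $\ell_1$-norm at most $3$, and its Hessian is bounded. Bounds on derivatives in terms of the function itself survive averaging over $G$. So does log-concavity, because marginals of log-concave functions are log-concave (Prékopa, 1973). The last bound follows from $\sum_l|\partial_l\partial_jV|\le3v_j$ and $2|h_jh_l|\le h_j^2+h_l^2$. ∎

Fix a sign $\sigma\in\{-1,1\}$ and put $\kappa=1/12$. Define the corrected function

$$V^\sharp(z)=\inf_{u\in\mathbb R^p}\Big\{\sigma V(z+\sigma\kappa u)+\kappa\sum_je^{-u_j}\Big\}.\tag{8}$$

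**Lemma A.2.** Let $V$ be admissible.

(a) The infimum in (8) is attained at the unique solution $u(z)$ of

$$e^{-u_j}=v_j(z+\sigma\kappa u),\qquad1\le j\le p,\tag{9}$$

and $\|u(z)-u(z')\|_\infty\le4\|z-z'\|_\infty$.

(b) We have $V^\sharp\ge\sigma V$ and

$$\int_{\mathbb R}(V^\sharp-\sigma V)(z-x\mathbf 1)\,dx\le1+\log p+\log(1+\operatorname{Var}Q_z).$$

*Proof.* (a) By (7), the map $u\mapsto(-\log v_j(z+\sigma\kappa u))_j$ is a contraction in the maximum norm, with constant $3\kappa=1/4$. It is $3$-Lipschitz in $z$. This gives existence, uniqueness and the Lipschitz bound for (9).

The $j$-th partial derivative of the objective in (8) is $\kappa(v_j(z+\sigma\kappa u)-e^{-u_j})$. Consider the cube $[-M,M]^p$ for large $M$. This derivative is negative where $u_j=-M$, since $v_j\le1$. It is positive where $u_j=M$, since $v_j(z+\sigma\kappa u)\ge v_j(z)e^{-M/4}$. So the minimum over every large cube is interior, and is attained at $u(z)$.

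(b) By (9), $u(z)\ge0$. As $V$ increases in each coordinate, $V^\sharp\ge\sigma V$.

Let $\tau(x)=\log p+\log(1+(x-\mathbb EQ_z)^2)$, which is non-negative and $1$-Lipschitz. Inserting $u=\tau(x)\mathbf 1$ in (8) and using (6) gives

$$(V^\sharp-\sigma V)(z-x\mathbf 1)\le\mathbb P\big(|Q_z-x|\le\kappa\tau(x)\big)+\frac{\kappa}{1+(x-\mathbb EQ_z)^2}.$$

The event on the right implies $|Q_z-x|\le\tau(Q_z)/11$. The integral is therefore at most $\mathbb E\tau(Q_z)+\kappa\pi$, and Jensen's inequality finishes the proof. ∎

### A.2 Proof of Theorem 3.6

Enlarge $K$ so that a standard normal vector $X$ in $\mathbb R^k$ also satisfies the exponential moment bound. Fix a measurable $w:\mathbb R\to[1,2]$, let $\phi(x)=\int_0^xw$, and define

$$\Phi_V(z)=\int_{\mathbb R}w(x)\big[V^\sharp(z-x\mathbf 1)-\sigma1_{\{x<0\}}\big]\,dx.$$

By (6) and Lemma A.2(b), the integral of the absolute value is $O(1+\|z\|_\infty)$. This justifies the uses of Fubini's theorem below. The same two facts give

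$$0\le\Phi_V(z)-\sigma\mathbb E\phi(Q_z)\le2\big[1+\log p+\log(1+\operatorname{Var}Q_z)\big].\tag{10}$$

**Lemma A.3 (Replacement of one summand).** There is $\delta_0=\delta_0(K)\in(0,1]$ with the following property. Let $A$ be a $p\times k$ matrix whose rows have norm at most $\delta\le\delta_0$. Let $S$ satisfy the conditions on the $S_i$ in Theorem 3.6. Let $V$ be admissible, and put $\bar V(z)=\mathbb EV(z+AX)$. Then, for all $z$,

$$\mathbb E\Phi_V(z+AS)\le\Phi_{\bar V}(z).$$

*Proof.* We may assume $\delta\le1/(18K)$. Constants in this proof depend only on $K$.

The function $\bar V$ is admissible. Let $u=u(x)$ be the minimiser defining $\bar V^\sharp(z-x\mathbf 1)$, and set

$$\zeta(x)=z-x\mathbf 1+\sigma\kappa u(x).$$

By Lemma A.2(a), $\zeta$ is Lipschitz and $\lambda_j:=-\zeta_j'\in[2/3,4/3]$ almost everywhere. For $y\in\mathbb R^k$ put

$$g_j(x,y)=v_j(\zeta(x)+Ay),\qquad\ell_j=\log g_j,$$

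where $v_j=\partial_jV$. From here on, $\nabla$ and $\Delta$ act on $y$, and we often omit $x$. By Lemma A.1, $\ell_j$ is concave in $y$ and $\|\nabla\ell_j\|\le3\delta$. Equation (9) for $\bar V$ reads

$$e^{-u_j}=\mathbb Eg_j(X).\tag{11}$$

*Step 1: the information identity.* For every $y$,

$$\sum_j\int\lambda_jg_j(y)\,dx=-\int\frac{d}{dx}V(\zeta(x)+Ay)\,dx=1,\tag{12}$$

because all coordinates of $\zeta(x)$ tend to $\mp\infty$ as $x\to\pm\infty$. Lemma A.1 and the bound $g_j(y)\le e^{3\delta\|y\|}g_j(0)$ justify the following differentiations under the integral.

We have $\nabla^2g_j=g_j(\nabla\ell_j\nabla\ell_j^\top+\nabla^2\ell_j)$. Taking the Laplacian of (12) therefore gives

$$I(y):=\sum_j\int\lambda_jg_j\|\nabla\ell_j\|^2\,dx=\sum_j\int\lambda_jg_j\,(-\Delta\ell_j)\,dx.$$

Concavity implies $\|\nabla^2\ell_j\|\le-\Delta\ell_j$. Hence $\sum_j\int\lambda_j\|\nabla^2g_j\|\,dx\le2I$, and

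$$\|\nabla I\|=\Big\|\sum_j\int\lambda_jg_j\big(\|\nabla\ell_j\|^2\nabla\ell_j+2\nabla^2\ell_j\nabla\ell_j\big)\,dx\Big\|\le9\delta I.$$

Thus $I(y)\le e^{9\delta\|y\|}I(0)$. Since $\lambda_j\ge2/3$, we obtain

$$\sum_j\int\|\nabla^2g_j(y)\|\,dx\le3e^{9\delta\|y\|}I(0).\tag{13}$$

*Step 2: a bound for fixed $x$.* Put $c_j=\nabla\ell_j(0)$ and $h_j=\langle c_j,S\rangle$. Then $|h_j|\le3\delta\|S\|$ and

$$\mathbb Eh_j=0,\qquad\mathbb Eh_j^2=\|c_j\|^2,\qquad\mathbb E\big[h_j^2e^{4\delta\|S\|}\big]\le(1+C\delta)\|c_j\|^2.\tag{14}$$

Define

$$J(x)=\sum_jg_j(0)\|c_j\|^2,\qquad\Gamma(x)=\sum_{Z\in\{S,X\}}\mathbb E\Big[\|Z\|^3\int_0^1\sum_j\|\nabla^2g_j(sZ)\|\,ds\Big].$$

Use $u-h$ as a competitor in (8) for $V^\sharp(z+AS-x\mathbf 1)$. This gives

$$D(x):=\mathbb EV^\sharp(z+AS-x\mathbf 1)-\bar V^\sharp(z-x\mathbf 1)\le D_1+D_2+D_3,$$

where

$$\begin{aligned}D_1&=\sigma\,\mathbb E[V(\zeta+AS)-V(\zeta+AX)],\\D_2&=\sigma\,\mathbb E[V(\zeta+AS-\sigma\kappa h)-V(\zeta+AS)],\\D_3&=\kappa\sum_je^{-u_j}(\mathbb Ee^{h_j}-1).\end{aligned}$$

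The third derivative of $s\mapsto V(\zeta+sAy)$ is $\sum_j(Ay)_j\,y^\top\nabla^2g_j(sy)\,y$. The first two moments of $S$ and $X$ agree, so Taylor's formula gives $D_1\le\delta\Gamma/2$.

On the segment between the two arguments in $D_2$ we have $v_j\le g_j(0)e^{4\delta\|S\|}$, by (7). A second order expansion, with (7) and (14), yields

$$D_2\le-\kappa\sum_j\mathbb E[h_jg_j(S)]+\tfrac32\kappa^2(1+C\delta)J.$$

Furthermore,

$$g_j(S)=g_j(0)(1+h_j)+\int_0^1(1-s)\,S^\top\nabla^2g_j(sS)\,S\,ds.$$

By (14), this implies $\sum_j\mathbb E[h_jg_j(S)]\ge J-3\delta\Gamma$.

For $D_3$, (11) gives $e^{-u_j}\le(1+C\delta)g_j(0)$. Together with $e^a-1-a\le a^2e^{|a|}/2$ and (14), this shows $D_3\le\frac\kappa2(1+C\delta)J$.

Adding the three bounds and using $\kappa=1/12$, we find for small $\delta$ that

$$D\le-\kappa\big(1-\tfrac18-\tfrac12-C\delta\big)J+\tfrac34\delta\Gamma\le-\tfrac\kappa4J+\delta\Gamma.$$

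*Step 3: integration.* Since $\lambda_j\le4/3$, we have $\int J\,dx\ge\frac34I(0)$. By (13) and the moment bounds, $\int\Gamma\,dx\le CI(0)$. As $1\le w\le2$ and $I(0)\le9\delta^2<\infty$,

$$\mathbb E\Phi_V(z+AS)-\Phi_{\bar V}(z)=\int wD\,dx\le\Big(-\frac{3\kappa}{16}+C\delta\Big)I(0).$$

This is non-positive if $\delta_0$ is small enough. ∎

*Proof of Theorem 3.6.* After multiplying $F$ by $\delta_0/\delta$, we may assume $\delta=\delta_0$. Let $A_i$ be the matrix with rows $a_{ji}^\top$, and put

$$V_i(z)=\mathbb EV^0\Big(z+\sum_{l>i}A_lX_l\Big),\qquad Z_i=b+\sum_{l\le i}A_lS_l.$$

Lemma A.3, applied conditionally on $Z_{i-1}$, gives $\mathbb E\Phi_{V_i}(Z_i)\le\mathbb E\Phi_{V_{i-1}}(Z_{i-1})$. Hence

$$\mathbb E\Phi_{V_N}(Z_N)\le\Phi_{V_0}(b).$$

The gradient of $\operatorname{smax}$ is a probability vector. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}Q_z\le N\delta_0^2+\pi^2/3$ for every $V_i$. Also $0\le\operatorname{smax}z-\max_jz_j\le\log p$, and $\phi$ is $2$-Lipschitz. Applying (10) at both ends, we get

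$$\sigma\big[\mathbb E\phi(F(S))-\mathbb E\phi(F(X))\big]\le C\log(2pN)$$

for both signs $\sigma$.

Up to a constant, every $1$-Lipschitz function $\varphi$ is a difference of two such functions $\phi$, because $\varphi'=(1+(\varphi')_+)-(1+(\varphi')_-)$. Kantorovich–Rubinstein duality completes the proof. ∎

### A.3 An expansion with estimated parameters

Put $S_i=\psi_{\vartheta_0}(Y_i)$, with averages $\bar S_R$ and $\bar S=\bar S_{I_n^d}$.

**Lemma A.4.** In the setting of Theorem 3.3 there are events $\Omega_t$ with $\mathbb P(\Omega_t^c)\le\pi_n(t)$ on which, for all $R\in\mathcal R$,

$$\big|T_R(Y,\hat\vartheta)-|R|^{1/2}\|\bar S_R\|\big|\le C\big(L|R|^{-1/2}+t|R|^{1/2}\big).\tag{15}$$

If (2) holds, then on $\Omega_t$ also

$$\big|T_R(Y,\hat\vartheta)-|R|^{1/2}\|\bar S_R-\bar S\|\big|\le C\big(L|R|^{-1/2}+tL^{1/2}\big).\tag{16}$$

*Proof.* We use the following case of Theorem 3.1 in Kuchibhotla and Chakrabortty (2022). If $D_1,\dots,D_r$ are independent and centred with $\mathbb E\exp((|D_i|/B)^{2/3})\le2$, then for $x>0$

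$$\mathbb P\Big(\Big|\sum_iD_i\Big|>CB\big(\sqrt{rx}+x^{3/2}\big)\Big)\le2e^{-x}.$$

When $x$ is a constant multiple of $L$ and $r\ge L^2$, the threshold is $O(B\sqrt{rL})$.

Let $U_t=\{\vartheta\in U:\|\vartheta-\vartheta_0\|\le t\}$ and $\mu(\vartheta)=\mathbb E_{\vartheta_0}\psi_\vartheta$. By Assumption 1(b), $\mu$ is Lipschitz and $\|\mu\|\le Ct$ on $U_t$. Choose a $t/N$-net in $U_t$ with at most $(3N)^{d_1+d_2}$ points.

Apply the tail bound coordinatewise to $S_i$, to $H(Y_i)-\mathbb EH$, and, for each net point, to $\psi_\vartheta(Y_i)-S_i-\mu(\vartheta)$. The last vector has norm at most $t(H(Y_i)+\mathbb EH)$. By a union bound, with probability at least $1-n^{-\beta}$, the averages of $H(Y_i)$ over all $R\in\mathcal R\cup\{I_n^d\}$ are at most $C$, and

$$\|\bar S_R\|\le C\sqrt{L/|R|},\qquad\|\bar\psi_R(\vartheta)-\bar S_R-\mu(\vartheta)\|\le Ct\sqrt{L/|R|}\tag{17}$$

for these $R$ and all net points. Moving to an arbitrary $\vartheta\in U_t$ costs at most $Ct/N$, so (17) holds throughout $U_t$. Let $\Omega_t$ be the intersection of this event with $\mathcal E_n\cap\{\hat\vartheta\in U_t\}$.

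On $\Omega_t$ we have

$$\|\bar\psi_R(\hat\vartheta)-\bar S_R\|\le Ct,\qquad\|\bar\psi_R(\hat\vartheta)\|\le C\big(\sqrt{L/|R|}+t\big).$$

The last quantity is at most $1/K$ for $n\ge n_0$ and $t\le t_0$. Assumption 1(c) now gives (15).

Under (2), the case $R=I_n^d$ of (17) gives $\|\mu(\hat\vartheta)+\bar S\|\le Ct\sqrt{L/N}$. Substituting this into (17) yields

$$\|\bar\psi_R(\hat\vartheta)-(\bar S_R-\bar S)\|\le Ct\sqrt{L/|R|},\qquad\|\bar\psi_R(\hat\vartheta)\|\le C\sqrt{L/|R|}.$$

Assumption 1(c) then gives (16). ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Let $\chi=0$ in part (a) and $\chi=1$ in part (b), and define

$$F_*(y)=\max_{R\in\mathcal R}\tilde\omega_n(|R|)\big[|R|^{1/2}\|\bar y_R-\chi\bar y\|-\omega_n(|R|)\big].$$

Then $F_*(X)$ is $M_n$ or $M_n^\circ$, respectively. The coefficient of $y_i$ in the term for $R$ is $\tilde\omega_n(|R|)|R|^{-1/2}(1_R(i)-\chi|R|/N)$. Its modulus is at most

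$$\delta=\max_{R\in\mathcal R}\tilde\omega_n(|R|)|R|^{-1/2}.$$

Take a $1/N$-net of the unit sphere in $\mathbb R^k$ with at most $(3N)^k$ points. Define $F$ like $F_*$, with the norm replaced by the largest inner product with a net point. Then

$$0\le F_*(y)-F(y)\le\frac\delta N\sum_i\|y_i\|.$$

For $y=S$ and $y=X$, the right side has mean at most $\delta\sqrt k$.

Theorem 3.6 applies to $F$ with $p\le Kn^K(3N)^k$, so $\mathcal W_1(F(S),F(X))\le C\delta L$. Realise an optimal coupling on an extension of the probability space, and draw $X$ from its conditional law given $F(X)$. Then $\mathbb E|F_*(S)-F_*(X)|\le C\delta L$. Lemma A.4 bounds $|\hat T_n-F_*(S)|$ on $\Omega_t$, and both parts follow. ∎

*Proof of Corollary 3.4.* Fix $\eta$. Let $T'$ and $M'$ be the scan statistic and its Gaussian counterpart for the weight $1$ and the penalty $c_{|R|}(\eta)$. We have to compare $\mathbb P(T'\le0)$ with $\mathbb P(M'\le0)$. The preceding proof gives

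$$\mathbb E\big[|T'-F(X)|1_{\Omega_t}\big]+\mathbb E|M'-F(X)|\le C\rho_n,$$

where $\rho_n=L/\sqrt{r_n}+t\sqrt{m_n}$ in case (a), and $\rho_n=L/\sqrt{r_n}+t\sqrt L$ in case (b).

Nazarov's inequality (Chernozhukov et al., 2017) states that a maximum of $p$ jointly Gaussian variables, with arbitrary means and variances at least $v>0$, has density at most $(\sqrt{2\log p}+2)/\sqrt v$. Here the variances are $1-\chi|R|/N$, which are bounded away from zero. By Markov's inequality, for every $h>0$,

$$|\mathbb P(T'\le0)-\mathbb P(M'\le0)|\le\pi_n(t)+C\rho_n/h+Ch\sqrt L.$$

Optimising over $h$ gives the bound $\pi_n(t)+C(\rho_n\sqrt L)^{1/2}$, uniformly in $\eta$. Take $t=B/s_n$, and let first $n$ and then $B$ tend to infinity. The statement on the size follows because the Gaussian statistics have no atoms. ∎

### A.5 Proof of Theorem 3.8

Write $t=t_n$, and fix $\vartheta'$ with $\|\vartheta'-\vartheta_0\|\le t$. All estimates below are uniform in $\vartheta'$. Couple $Y_i\sim F_{\vartheta_0}$ and $Y_i'\sim F_{\vartheta'}$ maximally, independently over $i$. By (5),

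$$\mathbb P(Y_i'\ne Y_i\mid Y)=\big(1-f_{\vartheta'}(Y_i)/f_{\vartheta_0}(Y_i)\big)_+\le tH(Y_i),$$

and the same holds with the fields exchanged. With probability tending to one, all $H(Y_i)$ and $H(Y_i')$ are at most $L^2$, and both estimators lie in $U$ within distance $t$ of their targets.

*Regions with $|R|\le t^{-1/2}$.* Let $R^*$ be a maximiser among these regions for the field $Y$. Given $Y$ with $\max_iH(Y_i)\le L^2$, the two fields agree on $R^*$ with probability at least $1-t^{1/2}L^2$. In that case (5) shows that the two local statistics of $R^*$ differ by at most $(3t^{1/2}L^2)^{1/2}$.

Exchanging the fields gives the opposite comparison of the maxima. So the maxima over these regions differ by at most $2t^{1/4}L\max\tilde\omega_n$, with probability tending to one.

*Regions with $|R|>t^{-1/2}$.* For large $n$, (16) applies to both fields. The vectors $D_i=\psi_{\vartheta_0}(Y_i)-\psi_{\vartheta'}(Y_i')$ are i.i.d., centred and sub-exponential. Splitting according to whether $Y_i=Y_i'$ and using the Cauchy–Schwarz inequality gives $\mathbb E\|D_i\|^2\le Ct^{1/2}$. Hence, for integers $m\ge2$,

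$$\mathbb E\|D_i\|^m\le\big(\mathbb E\|D_i\|^2\,\mathbb E\|D_i\|^{2m-2}\big)^{1/2}\le t^{1/4}m!\,C^m.$$

Bernstein's inequality and a union bound show that, with probability tending to one,

$$|R|^{1/2}\|\bar D_R\|\le C\big(t^{1/8}L^{1/2}+t^{1/4}L\big)$$

for all these regions and for $I_n^d$. With (16), the maxima over these regions differ by at most $Ct^{1/8}L\max\tilde\omega_n$.

*Conclusion.* The two scan statistics differ by more than $\eta_n$ with probability at most some $\epsilon_n\to0$. Therefore

$$q_{\vartheta_0}(1-\alpha-\epsilon_n)-\eta_n\le q_{\vartheta'}(1-\alpha)\le q_{\vartheta_0}(1-\alpha+\epsilon_n)+\eta_n.$$

On the event $\|\hat\vartheta-\vartheta_0\|\le t$, these deterministic bounds apply to $\hat q$. This proves both inequalities. ∎

### A.6 Proof of Theorem 4.1

Write $r=r_n$, $h=\lfloor\log_2n\rfloor$ and $\varepsilon=h/\sqrt r$. Since $r\ge L^2$, we have $\varepsilon\le2$. Choose $h$ pairs of sites and sets $B_1,\dots,B_J$ of size $r-h$, all disjoint. A region consists of one set $B_j$ and one site from each pair. There are $J2^h$ regions, all of size $r$.

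Write $y(B)=\sum_{i\in B}y_i$, and let $y_l,y_l'$ be the values on the $l$-th pair. Then

$$\Sigma(y):=\max_R|y(R)|=\max_j\Big|y(B_j)+\frac12\sum_l(y_l+y_l')\Big|+\frac12\sum_l|y_l-y_l'|.$$

Half the mean absolute difference of two independent copies is $\gamma_Y=1/\sqrt3$ for the uniform law on $[-\sqrt3,\sqrt3]$. For the standard normal law it is $\gamma_X=1/\sqrt\pi<\gamma_Y$. For $Z\in\{X,Y\}$ we obtain

$$\mathbb E\Big|\Sigma(Z)-\max_j|Z(B_j)|-h\gamma_Z\Big|\le C\sqrt h.\tag{18}$$

We have $M_n=\Sigma(X)/\sqrt r$. The Cramér transform $\Lambda^*$ of the uniform law is even and increases in $|u|$, with $2\Lambda^*(u)=u^2+O(u^4)$ near zero. Since $T_R^2=2r\Lambda^*(\bar Y_R)$, there is $c_0>0$ such that

$$\hat T_n=\Sigma(Y)/\sqrt r+O\big(\Sigma(Y)^3r^{-5/2}\big)\qquad\text{whenever }\Sigma(Y)\le c_0r.\tag{19}$$

(a) Take $J=1$. Then $\mathbb E\Sigma(Y)^3=O(r^{3/2})$. By (19) and Markov's inequality,

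$$\mathbb E\min\{|\hat T_n-\Sigma(Y)/\sqrt r|,1\}=O(1/r).$$

The Berry–Esseen theorem shows that $\mathbb Ee^{-|Y(B_1)|/\sqrt r}$ and $\mathbb Ee^{-|X(B_1)|/\sqrt r}$ differ by $O(r^{-1/2})$. Together with (18), this gives

$$\mathbb Ee^{-M_n}-\mathbb Ee^{-\hat T_n}=\big(e^{-\gamma_X\varepsilon}-e^{-\gamma_Y\varepsilon}\big)\,\mathbb Ee^{-|X(B_1)|/\sqrt r}+O(\varepsilon/\sqrt h).$$

The expectation on the right is at least $e^{-1}$, by Jensen's inequality. So the right side is at least $c\varepsilon$ for large $n$. The claim follows from $|e^{-x}-e^{-y}|\le\min\{|x-y|,1\}$ for $x,y\ge0$.

(b) Take $J=\lfloor\sqrt n\rfloor$, which fits into the grid for large $n$, and put $b=r-h$. The uniform law is bounded and symmetric. Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) therefore gives, for $0\le x=o(\sqrt b)$,

$$\frac{\mathbb P(|Y(B_1)|>x\sqrt b)}{\mathbb P(|X(B_1)|>x\sqrt b)}=e^{O(x^4/b)}\Big(1+O\Big(\frac{1+x}{\sqrt b}\Big)\Big).$$

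Since $r\gg L^2$, this ratio tends to one for $x=O(\sqrt L)$.

Define $u_n\asymp\sqrt L$ by $J\,\mathbb P(|X(B_1)|>u_n\sqrt b)=1$. The sums over the $B_j$ are independent. So for both fields and every fixed $x$, the probability that $\max_j|Z(B_j)|\le\sqrt b\,(u_n+x/u_n)$ tends to $\exp(-e^{-x})$.

On the scale of the statistics, the errors from (18) and (19) are $O_P(\sqrt{L/r})$ and $O_P(L^{3/2}/r)$. Both are $o_P(L^{-1/2})$. Consequently,

$$\hat T_n=u_n\sqrt{b/r}+\gamma_Y\varepsilon+O_P(L^{-1/2}),\qquad M_n=u_n\sqrt{b/r}+\gamma_X\varepsilon+O_P(L^{-1/2}).$$

As $r\ll L^3$, we have $(\gamma_Y-\gamma_X)\varepsilon\sqrt L\to\infty$, which proves the claim.

(c) Here $M_n$ is the modulus of a standard normal variable, and $\hat T_n$ has the law of $\sqrt{1-m_n/N}\,M_n$. The latter converges weakly to the law of $M_n$ only if $m_n/N\to0$. ∎
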